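# Optimal Quantum Speedups in Agnostic Learning of Parities with Membership Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many quantum membership queries are needed to find a parity whose correlation with a Boolean function is within $\varepsilon$ of the best possible. This is proper agnostic learning of parities under the uniform distribution, and it is the optimization form of the Goldreich–Levin problem. Fourier sampling solves it with $\tilde O(\varepsilon^{-2})$ queries, and approximate counting gives a lower bound of $\Omega(\varepsilon^{-1})$. We show that the answer is $\tilde\Theta(\varepsilon^{-3/2})$. More generally, if the best correlation is at least $\tau$, the answer is $\tilde\Theta(1/(\varepsilon\sqrt\tau))$, which improves on the previous bound $\tilde O(1/(\varepsilon\tau))$. The same bounds hold for estimating the nonlinearity of a Boolean function. Tildes hide only powers of $\log(1/\varepsilon)$, so the number of queries does not grow with the number of variables.

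## 1. Introduction

Many of the provable advantages in quantum learning theory come from Fourier sampling. One quantum query to a Boolean function $f$ prepares a state whose amplitudes are the Fourier coefficients $\hat f(S)$ (Bernstein & Vazirani, 1997; Bshouty & Jackson, 1999). Measuring this state identifies $f$ at once if $f$ is a parity.

In agnostic learning, $f$ is arbitrary and the learner must find a parity that fits it almost as well as the best one. This task goes back to Goldreich & Levin (1989), and it underlies the Fourier algorithms for learning decision trees and DNF formulas (Kushilevitz & Mansour, 1993; Jackson, 1997). A coefficient of size $\varepsilon$ appears once in about $\varepsilon^{-2}$ Fourier samples. Amplitude amplification needs only $\varepsilon^{-1}$ rounds, but each round spends $\varepsilon^{-1}$ queries to recognize a large coefficient. Estimating all coefficients together also costs about $\varepsilon^{-2}$. Thus three natural methods give the same bound, while the standard lower bound is $\varepsilon^{-1}$.

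We show that neither exponent is the right one. Our contributions are as follows.

1. We give an algorithm that finds an $\varepsilon$-optimal parity with $\tilde O(\varepsilon^{-3/2})$ queries, and with $\tilde O(1/(\varepsilon\sqrt\tau))$ queries if the best correlation is at least $\tau$. It attaches a counter to every parity and tests whether all counters are in equilibrium under a quantum walk.

2. We prove matching lower bounds, up to logarithmic factors. The main difficulty is that queries on an affine subspace are sensitive to many Fourier coefficients at once. We construct an almost Gaussian perturbation of the coefficients that exactly removes all such terms from the acceptance probability.

3. We show that the exponent $3/2$ persists for a weak form of the Goldreich–Levin problem, in which a coefficient of size $\varepsilon$ is promised and any coefficient of size $\varepsilon/C$ is accepted.

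We know of no earlier upper bound with exponent below $2$, and no earlier lower bound with exponent above $1$, for these problems.

## 2. Related Work and Preliminaries

**Learning parities with queries:** Adcock & Cleve (2002) solve the Goldreich–Levin problem with $O(1/\varepsilon)$ quantum queries, compared with $\Omega(n/\varepsilon^2)$ classical queries. Adcock et al. (2006) show that this is optimal. Their model has a second oracle that recognizes the hidden parity, which an agnostic learner does not have. Without that oracle, the closest work is by Bera & Tharrmashastha (2021; 2022). They study nonlinearity estimation and obtain $\tilde O(1/(\varepsilon\tau))$ by nesting amplitude estimation in amplitude amplification. Caro et al. (2024) learn parities agnostically from quantum examples by Fourier sampling. The lower bound $\Omega(1/\varepsilon)$ follows from Nayak & Wu (1999).

**Collisions and quantum walks:** A large coefficient causes repetitions among $M=\varepsilon^{-2}$ Fourier samples, so our problem resembles $k$-distinctness. Li & Wu (2019) use this connection for min-entropy estimation, where $k$ grows logarithmically. For fixed $k$, Belovs (2012) gives an algorithm whose exponent tends to $3/4$, and $M^{3/4}=\varepsilon^{-3/2}$. For polylogarithmic $k$, Mande et al. (2020) construct approximating polynomials of degree $\tilde O(M^{3/4})$. Our analysis uses the flow argument of Belovs (2013) and a version of the effective spectral gap lemma of Lee et al. (2011).

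**Polynomial lower bounds:** Bun et al. (2018) prove lower bounds approaching $M^{3/4}$ for $k$-distinctness. These concern access to a list of samples and do not cover a membership oracle. Like their proof, ours composes an OR with an inner problem. We also use moment-matching priors, as in Wu & Yang (2016), and Maurey's covering argument, as in Rudelson & Vershynin (2008). Removing wide terms by randomization is analogous to the lifting argument of Krause & Pudlák (1997).

**Quantum mean estimation:** Multivariate mean estimation rests on writing a linear function of an unknown vector into a phase (Cornelissen et al., 2022). We need this operation for the amplitudes of a state.

**Definition 1 (Access to a vector).** Let $\Omega$ be finite and let $y\in\mathbb R^\Omega$ be a unit vector. A query to $y$ is a controlled application of $U$ or $U^\dagger$, where $U$ is a unitary with $U|0\rangle=|y\rangle:=\sum_S y_S|S\rangle$.

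**Lemma 1 (Directional phase oracle, from Gilyén et al., 2019).** *Let $B\ge1$ and $\xi\in(0,1)$. Let $v$ range over a known finite set of real vectors with $\|v\|_2\le B$. The map $|v\rangle\mapsto e^{i\langle v,y\rangle}|v\rangle$ can be implemented to error $\xi$ with $O(B+\log(1/\xi))$ queries.*

The next lemma expresses powers as combinations of phases.

**Lemma 2 (van Apeldoorn et al., 2020).** *Let $\delta\in(0,1/2]$, $\xi\in(0,1)$ and $d=\lceil 2\delta^{-1}\ln(4/\xi)\rceil$. For each integer $k\ge0$ there is a function $P_k(x)=\sum_{|j|\le d}a_{k,j}e^{i\pi jx/2}$ such that*
$$\sum_j|a_{k,j}|\le1,\qquad |P_k(x)-x^k|\le\xi\quad\text{for } |x|\le1-\delta .$$

Short proofs of both lemmas are in Appendix A.

## 3. Problem Formulation

For $f:\mathbb F_2^n\to\{\pm1\}$ and $S\in\mathbb F_2^n$, let $\chi_S(x)=(-1)^{S\cdot x}$ and $\hat f(S)=\mathbb E_x[f(x)\chi_S(x)]$, where $x$ is uniform. By Parseval's identity, $\hat f$ is a real unit vector.

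**Quantum membership oracle:** The learner may apply $O_f|x,b\rangle=f(x)^b|x,b\rangle$, where $b\in\{0,1\}$. Conjugating the first register by Hadamard gates gives a query to $y=\hat f$ in the sense of Definition 1. We count queries in the worst case. Operations that do not depend on $f$ are free, and algorithms must succeed with probability at least $2/3$.

**Learning objectives:** For $0<\varepsilon\le\tau$ and a constant $C\ge2$, we consider three problems.

- $\mathrm{Select}(\tau,\varepsilon)$: given that $\|\hat f\|_\infty\ge\tau$, output $S$ with $|\hat f(S)|\ge\|\hat f\|_\infty-\varepsilon$.
- $\mathrm{Estimate}(\tau,\varepsilon)$: estimate $\max\{\tau,\|\hat f\|_\infty\}$ to additive error $\varepsilon$.
- $\mathrm{GL}_C(\varepsilon)$: given that $\|\hat f\|_\infty\ge\varepsilon$, output $S$ with $|\hat f(S)|\ge\varepsilon/C$.

The promise in $\mathrm{Select}(\varepsilon,\varepsilon)$ can be dropped, because every answer is correct when it fails. The hypothesis $\pm\chi_S$ has error $(1\mp\hat f(S))/2$, and a given coefficient can be estimated to accuracy $\varepsilon$ with $O(1/\varepsilon)$ queries (Brassard et al., 2002). Hence, up to constants and this additive cost, $\mathrm{Select}(\varepsilon,\varepsilon)$ is proper agnostic learning of signed parities. Likewise, $\mathrm{Estimate}(\varepsilon,\varepsilon)$ is estimation of the normalized nonlinearity $(1-\|\hat f\|_\infty)/2$.

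## 4. Algorithmic Framework

The algorithm works for any real unit vector $y$. Its main subroutine tests whether a given set $I\subseteq\Omega$ contains a coordinate whose magnitude exceeds a threshold $t$.

We begin with the intuition. Give each coordinate $S$ a counter in $\{0,\dots,m\}$. A nonzero counter increases at rate $y_S^2$ and decreases at rate $t^2$, and a counter at zero increases at the reduced rate $\rho^2y_S^2$. If $|y_S|<t$, the equilibrium of this counter is concentrated at zero. If $|y_S|>t$, it is concentrated near $m$. We prepare a state in which most counters are zero, and which is in equilibrium when every coordinate is below the threshold. We then test for equilibrium.

With about $c^2$ nonzero counters and a gap of $\varepsilon$ around the threshold, preparation costs about $c/\varepsilon$ and the test costs about $1/(c\varepsilon t)$. The two costs balance at $c\approx t^{-1/2}$.

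**Parameters:** Let $t\in(0,1]$ and $\delta\in(0,1/2]$. For a sufficiently large absolute constant $C_0$, set
$$\Lambda=C_0\ln\frac{2}{\delta t},\qquad \xi=e^{-\Lambda},\qquad m=\Big\lceil\frac\Lambda\delta\Big\rceil,\qquad c=\frac1{40\sqrt t},\qquad \rho=\frac{ct}{\sqrt m},$$
$$\kappa=\lceil5c^2+2\Lambda\rceil,\qquad \alpha=1+t\sqrt\kappa,\qquad T=\Big\lceil\frac{10\alpha m}{ct^2}\Big\rceil .$$
Take $d$, $P_k$ and $a_{k,j}$ from Lemma 2. For $1\le k\le m$, fix a probability vector $(b_{k,j})_{|j|\le d}$ with $b_{k,j}\ge|a_{k-1,j}|$.

**Details on state preparation:** Each $S\in\Omega$ has a register. At the end of preparation, its space is the orthogonal sum of $\mathrm{span}\{|0\rangle,\dots,|m\rangle\}$ and an *idle* subspace. There are four steps.

(P1) Prepare the normalized version of $\sum_{R<\kappa}(c^R/\sqrt{R!})\,|R\rangle|y\rangle^{\otimes R}$. Apply the known isometry that maps the normalized symmetrization of a tuple to its vector of counts. Register $S$ now holds the number of occurrences of $S$.

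(P2) In each register, map count $0$ to $|0\rangle$ and map counts of at least $2$ to distinct orthogonal idle states. Map count $1$ to
$$m^{-1/2}\sum_{k=1}^m\sum_{|j|\le d}\sqrt{b_{k,j}}\,|k,j\rangle,$$
where the $|k,j\rangle$ are temporary basis states.

(P3) Apply Lemma 1 with error $\xi$. Here $v_S=\pi j/(2t)$ if register $S$ holds $|k,j\rangle$, and $v_S=0$ otherwise.

(P4) In each register, apply $|k,j\rangle\mapsto(a_{k-1,j}/\sqrt{b_{k,j}})\,|k\rangle$, with $0/0=0$, completed to an isometry using new idle states. Such a completion exists because $\sum_j|a_{k-1,j}|^2/b_{k,j}\le1$.

**Details on the walk:** On one register, define
$$A=\sum_{k=1}^m|k-1\rangle\langle k|,\qquad D=\rho|0\rangle\langle0|+\sum_{k=1}^{m-1}|k\rangle\langle k| .$$
Both are contractions that vanish on the idle subspace. Write $A_S$ and $D_S$ for their actions on register $S$. The *occupancy* is the number of registers not in state $|0\rangle$. Let $\Pi$ project onto occupancy at most $\kappa$, and set
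$$J=\sum_{S\in I}|S\rangle\otimes\big(tA_S\Pi-y_SD_S\big).\tag{1}$$

The first part of $J$ is known. It has norm at most $t\sqrt\kappa$, since $\sum_SA_S^\dagger A_S$ is bounded by the occupancy. The second part is obtained by preparing $|y\rangle$ and applying the known contraction $\sum_{S\in I}|S\rangle\langle S|\otimes D_S$. Taking a linear combination of unitary dilations of the two parts gives a unitary $G$ that uses $O(1)$ queries and satisfies
$$\Pi_{\rm out}G\,\Pi_{\rm in}=J/\alpha .$$
Here $\Pi_{\rm in}$ and $\Pi_{\rm out}$ are known projectors, whose ranges we identify with the domain and codomain of $J$. The walk operator is
$$V=(2\Pi_{\rm in}-\mathrm{Id})\,G^\dagger(\mathrm{Id}-2\Pi_{\rm out})\,G .$$

> **Algorithm 1:** $\mathrm{Test}(I,t,\delta)$
>
> 1. Prepare the registers by (P1)–(P4).
> 2. Prepare a clock in the uniform superposition over $j\in\{0,\dots,T-1\}$.
> 3. Apply $V^j$, controlled on the clock.
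> 4. Measure whether the clock is still in the uniform superposition. Output *light* if it is, and *heavy* otherwise.

## 5. Theoretical Results

We first analyze the test. In the heavy case, the lemma assumes nothing about the other coordinates.

**Lemma 3.** *Algorithm 1 uses $O(\Lambda^{3/2}\delta^{-1}t^{-3/2})$ queries and has the following guarantees.*

- *If $|y_S|\le(1-\delta)t$ for all $S\in I$, it outputs light with probability at least $0.9$.*
- *If $(1+\delta)t\le|y_S|\le4t$ for some $S\in I$, it outputs heavy with probability at least $0.9$.*

*Proof.* See Appendix B. ∎

Binary search and hashing turn the test into a learner.

**Lemma 4.** *Let $0<\varepsilon\le\tau\le1$, $I\subseteq\Omega$ and $\mu(I)=\max_{S\in I}|y_S|$. Each of the following can be done with probability at least $2/3$, using $O(\log^5(2/\varepsilon)/(\varepsilon\sqrt\tau))$ queries.*

- *Estimate $\max\{\tau,\mu(I)\}$ to additive error $\varepsilon$.*
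- *If $\mu(I)\ge\tau$, find $S\in I$ with $|y_S|\ge\mu(I)-\varepsilon$.*

*Proof.* See Appendix C. ∎

**Lower bounds in terms of frequencies:** We draw $f$ at random so that its Fourier coefficients are close to a prescribed vector $y\in\mathbb R^N$, where $N=2^\ell$. The acceptance probability of an algorithm is then a trigonometric polynomial in $y$. Its frequencies lie in
$$\mathcal P_Q=Q\cdot\mathrm{conv}\{\pm\chi(x):x\in\mathbb F_2^\ell\},\qquad \chi(x)=(\chi_S(x))_{S\in\mathbb F_2^\ell},$$
where $Q$ is roughly the number of queries. A vector in $\mathcal P_Q$ can have many large coordinates, as happens when $\chi(x)$ is summed over a subspace. The next lemma removes all such frequencies together. For a measure $\nu$, write $\hat\nu(\omega)=\int e^{i\langle\omega,u\rangle}\,d\nu(u)$.

**Lemma 5.** *Let $Q,\lambda,\sigma>0$, and set*
$$s=\lceil32(Q/\lambda)^2\ln(4N)\rceil,\qquad K=\Big\lceil\frac{8(s\ln(2N)+12)}{\lambda^2\sigma^2}\Big\rceil .$$
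*There is a probability measure $\zeta$ on $\mathbb R^N$, within total variation distance $0.01$ of $\mathcal N(0,\sigma^2\mathrm{Id})$, with the following property. If $\omega\in\mathcal P_Q$ has at least $K$ coordinates of magnitude greater than $\lambda$, then $\hat\zeta(\omega)=0$.*

*Proof.* See Appendix D. ∎

This reduces the lower bound to the construction of two distributions on the real line.

**Lemma 6.** *There are absolute constants $c_1,C_1>0$ for which the following holds. Let $0<\gamma\le\theta\le1$, $1\le\lambda\le1/\gamma$, $a\ge0$, $p\in(0,1]$ and $2^n\ge C_1n/\gamma^2$. Suppose that symmetric probability measures $\nu_0,\nu_1$ on $[-\theta,\theta]$ satisfy*
$$\nu_0([-a,a])=1,\qquad \nu_1(\{\pm\theta\})\ge p,\qquad \sup_{|\omega|\le\lambda}|\hat\nu_1(\omega)-\hat\nu_0(\omega)|\le\frac{\gamma^3}{1000}.$$
*If an algorithm distinguishes $\|\hat f\|_\infty\le a+\gamma$ from $\|\hat f\|_\infty\ge\theta-\gamma$ with $q$ membership queries, then*
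$$q+\lambda\ \ge\ \frac{c_1\lambda^2\gamma\,p^{1/4}}{\sqrt\theta\,\ln^3(4/\gamma)} .$$

*Proof.* See Appendix E. ∎

We can now state the main results.

**Theorem 1.** *Let $\varepsilon$ be below a sufficiently small absolute constant, and let $\varepsilon\le\tau\le1/2$. For every $n$, both $\mathrm{Select}(\tau,\varepsilon)$ and $\mathrm{Estimate}(\tau,\varepsilon)$ can be solved with*
$$O\Big(\frac{\log^5(1/\varepsilon)}{\varepsilon\sqrt\tau}\Big)$$
*quantum membership queries. If $2^n\ge C_1n/\varepsilon^2$, each of them requires*
$$\Omega\Big(\frac{1}{\varepsilon\sqrt\tau\,\log^9(1/\varepsilon)}\Big)$$
*queries. In particular, proper agnostic learning of parities under the uniform distribution and nonlinearity estimation have quantum query complexity $\tilde\Theta(\varepsilon^{-3/2})$.*

*Proof.* See Appendix F. ∎

**Theorem 2.** *Fix $C\ge2$. The problem $\mathrm{GL}_C(\varepsilon)$ can be solved with $\tilde O(\varepsilon^{-3/2})$ queries. If $\varepsilon$ is sufficiently small and $2^n\ge16C^2C_1n/\varepsilon^2$, it requires $\varepsilon^{-3/2}\exp\big(-O_C(\sqrt{\log(1/\varepsilon)})\big)$ queries.*

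*Proof.* See Appendix G. ∎

**Remark 1.** Both theorems also hold when the learner has controlled access only to a unitary that prepares the uniform quantum example for $f$, and to its inverse, as in Salmon et al. (2024). Hadamard gates turn that example into the real unit vector $(|0,0\rangle+\sum_S\hat f(S)|S,1\rangle)/\sqrt2$, so Lemma 4 applies. Conversely, one membership query implements such a unitary.

## 6. Conclusions

Finding the best parity takes $\tilde\Theta(\varepsilon^{-3/2})$ quantum queries, which is polynomially fewer than Fourier sampling needs. We have counted only queries and have not analyzed gate or memory costs. The lower bounds for learning concern learners that output a parity, and improper learners might need fewer queries. The subpolynomial gap in Theorem 2 also remains open.

## Impact Statement

The results are mathematical bounds in an oracle model. We do not anticipate direct societal effects.

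## Appendix A: Proofs of Lemmas 1 and 2

**Lemma 1.** We use Corollary 4.1 of Gilyén et al. (2019), in the form stated as Lemma 2.11 by Cornelissen et al. (2022). Suppose that a unitary, controlled on $v$, prepares a state in which a flag qubit equals $1$ with probability $p_v\in(0,1)$. Then $O(h+\log(1/\xi))$ uses of this unitary and its inverse implement $|v\rangle|0\rangle\mapsto e^{ihp_v}|v\rangle|0\rangle$ to error $\xi$ for every $v$. The implementation preserves $v$, so the same error bound holds on superpositions.

Extend $v/(2B)$ to a unit vector using one extra coordinate. A Hadamard test between this vector and $|y\rangle$ gives
$$p_v=\frac12+\frac{\langle v,y\rangle}{4B}\in\Big[\frac14,\frac34\Big].$$
Take $h=4B$ and remove the known global phase. ∎

**Lemma 2.** The power series of $(2/\pi)\arcsin z$ has nonnegative coefficients that sum to $1$, and so does its $k$th power. Therefore, on $[-1,1]$,
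$$x^k=\sum_{l\ge0}\beta_l\sin^l(\pi x/2),\qquad \beta_l\ge0,\quad\sum_l\beta_l=1 .$$
For $|x|\le1-\delta$ we have $|\sin(\pi x/2)|\le\cos(\pi\delta/2)\le e^{-\delta^2}$. Dropping the terms with $l>\delta^{-2}\ln(4/\xi)$ thus changes the sum by at most $\xi/4$.

For each remaining $l$, write
$$\sin^l\phi=i^{-l}\,\mathbb E\big[\sigma_1\cdots\sigma_l\,e^{i\phi(\sigma_1+\dots+\sigma_l)}\big],$$
where the $\sigma_j$ are independent uniform signs. By Hoeffding's inequality, the outcomes with $|\sum_j\sigma_j|>d$ have probability at most $\xi/2$. Drop them as well. What remains has frequencies $\pi j/2$ with $|j|\le d$, and its coefficients have $\ell_1$ norm at most $1$. ∎

## Appendix B: Proof of Lemma 3

**Query count.** Step (P1) uses at most $\kappa=O(\Lambda/t)$ queries. In (P3), fewer than $\kappa$ coordinates of $v$ are nonzero, so
$$\|v\|_2\le\frac{\pi d\sqrt\kappa}{2t}=O(\Lambda^{3/2}\delta^{-1}t^{-3/2}).$$
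Since $\alpha=O(\sqrt\Lambda)$, the same bound holds for $T$.

**The prepared state.** Without the truncation $R<\kappa$, step (P1) would produce
$$\bigotimes_{S\in\Omega}\Big(e^{-c^2y_S^2/2}\sum_{j\ge0}\frac{(cy_S)^j}{\sqrt{j!}}\,|j\rangle\Big),$$
by the multinomial theorem. The total count $R$ in this state is Poisson with mean $c^2$. Using $R\,\mathbf 1[R\ge\kappa]\le2^Re^{R-\kappa}$, we obtain
$$\Pr[R\ge\kappa]\le\mathbb E\big[R\,\mathbf 1[R\ge\kappa]\big]\le e^{(2e-1)c^2-\kappa}\le\xi^2.\tag{2}$$
Truncating and renormalizing therefore changes the state by at most $2\xi$.

With exact phases, steps (P2)–(P4) act separately on each register. Hence the prepared state is within $3\xi$ of $\Psi=\bigotimes_S\phi_S$, where $x_S=y_S/t$ and each $\phi_S$ is a unit vector of the form
$$\phi_S=e^{-c^2y_S^2/2}\Big(|0\rangle+\rho x_S\sum_{k=1}^mP_{k-1}(x_S)|k\rangle\Big)+(\text{an idle vector}).\tag{3}$$
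The occupancy of $\Psi$ is distributed as the number of nonzero counts, which is at most $R$.

**Two properties of the walk.** Let $M=T^{-1}\sum_{j<T}V^j$. On a state $\psi$, steps 2–4 output *light* with probability $\|M\psi\|^2$.

If $\psi$ is in the range of $\Pi_{\rm in}$, then $\|(V-\mathrm{Id})\psi\|=2\|\Pi_{\rm out}G\psi\|=2\|J\psi\|/\alpha$. Consequently,
$$\|M\psi-\psi\|\le T\|J\psi\|/\alpha.\tag{4}$$

If $z$ is in the range of $\Pi_{\rm out}$ and $z'=G^\dagger z$, then $(\mathrm{Id}-V)z'=2\Pi_{\rm in}z'=2J^\dagger z/\alpha$. Since $M(\mathrm{Id}-V)=(\mathrm{Id}-V^T)/T$, it follows that
$$\|MJ^\dagger z\|\le\alpha\|z\|/T.\tag{5}$$

**Light case.** For $S\in I$, the operator $tA-y_SD$ has norm at most $2t$. It annihilates the idle subspace and the vector $|0\rangle+\rho\sum_{k=1}^mx_S^k|k\rangle$. By (3) and Lemma 2, the distance from $\phi_S$ to its kernel is at most $\rho|x_S|\sqrt m\,\xi=c|y_S|\xi$.

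By (2), replacing $\Pi$ with the identity in (1) changes $J\Psi$ by at most $t\xi$. The summands in (1) have orthogonal ranges, so
$$\|J\Psi\|\le\Big(\sum_{S\in I}(2tc|y_S|\xi)^2\Big)^{1/2}+t\xi\le2\xi .$$
Now $T/\alpha=O(\Lambda\delta^{-1}t^{-3/2})$ and $\xi=(\delta t/2)^{C_0}$. For large $C_0$, inequality (4) gives $\|M\Psi\|\ge0.99$. The probability of *light* is thus at least $(0.99-3\xi)^2\ge0.9$.

**Heavy case.** Fix $S\in I$ with $(1+\delta)t\le|y_S|\le4t$, and write $x=x_S$ and $\Psi=\phi_S\otimes\Phi$. Let $\Phi'$ be the projection of $\Phi$ onto occupancy less than $\kappa$. We have
$$\|\phi_S-|0\rangle\|^2=2-2e^{-c^2y_S^2/2}\le c^2y_S^2\le0.01 .$$
Together with (2), this gives $\|\Psi-|0\rangle\otimes\Phi'\|\le0.1+\xi$. Define
$$w=-\sum_{k=0}^{m-1}\frac{|k\rangle}{t\rho x^{k+1}},\qquad\text{so that}\qquad\|w\|\le\frac{\sqrt m}{t\rho}=\frac m{ct^2}.$$
The projector $\Pi$ fixes $A^\dagger w\otimes\Phi'$. A telescoping sum therefore gives
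$$J^\dagger\big(|S\rangle\otimes w\otimes\Phi'\big)=(tA^\dagger-y_SD)w\otimes\Phi'=\Big(|0\rangle-\frac{|m\rangle}{\rho x^m}\Big)\otimes\Phi' .$$
For large $C_0$,
$$\rho|x|^m\ge\frac{\sqrt{\delta t}\;e^{\Lambda/2}}{40\sqrt{2\Lambda}}\ge10 .$$
By (5) and the choice of $T$,
$$\|M\Psi\|\le\frac{\alpha\|w\|}{T}+0.1+(0.1+\xi)\le0.3+\xi .$$
The probability of *light* is at most $(0.3+4\xi)^2\le0.1$. ∎

## Appendix C: Proof of Lemma 4

Let $L=\ln(4/\varepsilon)$ and $\bar\mu(I)=\max\{\tau/2,\mu(I)\}$, with $\mu(\emptyset)=0$. We make $\mathrm{poly}(L)$ calls to Algorithm 1. Each call is repeated $O(\log(2L))$ times and decided by majority, so that all answers covered by Lemma 3 are correct with probability at least $0.99$.

**Comparison.** Let $0<\eta\le\tau/4$ and $u\in[\tau/2,1]$. Run the test with $\delta=\eta/u$ and every $t\in\{u,2u,4u,\dots\}\cap(0,1]$.

If $\mu(I)\le u-\eta$, all answers are *light*. If $\mu(I)\ge u+\eta$, take the largest of these $t$ with $(1+\delta)t\le\mu(I)$. Then $\mu(I)\le3t$, so the answer for this $t$ is *heavy*. The costs decrease geometrically in $t$, and their sum is
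$$O\Big(\frac{\log^{3/2}(1/\eta)\,\log(2L)}{\eta\sqrt\tau}\Big).$$

**Estimation.** Binary search over $u\in[\tau/2,1]$ maintains an interval within distance $\eta$ of $\bar\mu(I)$. After $O(\log(1/\eta))$ comparisons, it estimates $\bar\mu(I)$ to error $2\eta$. For the first claim, take $\eta=\varepsilon/4$ and return the maximum of $\tau$ and this estimate.

**Selection.** Choose a uniformly random map $h:\Omega\to\{0,1\}^b$, where $b=\lceil\log_2(160000/\tau^4)\rceil$. At most $4/\tau^2$ coordinates satisfy $|y_S|\ge\tau/2$. By Markov's inequality and a union bound, with probability at least $0.99$ each of them satisfies
$$\sum_{S'\ne S:\ h(S')=h(S)}y_{S'}^2\le\tau^2/400.\tag{6}$$

Split $I$ by successive bits of $h$. At each split, estimate $\bar\mu$ on both parts with $\eta=\varepsilon/(10b)$, and keep the part with the larger estimate. Each split decreases $\bar\mu$ by at most $4\eta$. The final set $I^*$ therefore satisfies
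$$\bar\mu(I^*)\ge\mu(I)-0.4\varepsilon>\tau/2 .$$
So its largest coordinate is a valid answer. By (6), this coordinate carries at least a fraction $100/101$ of $\sum_{S\in I^*}y_S^2$. Amplitude amplification onto $I^*$, followed by a measurement, finds it with probability at least $0.98$ using $O(1/\tau)$ queries.

There are $O(bL)$ comparisons, and $b=O(L)$. The total cost is $O(L^{9/2}\log(2L)/(\varepsilon\sqrt\tau))$. ∎

## Appendix D: Proof of Lemma 5

Call $\omega\in\mathcal P_Q$ *wide* if at least $K$ of its coordinates have magnitude greater than $\lambda$.

**Covering the wide frequencies.** Every $\omega\in\mathcal P_Q$ is the mean of a distribution on the $2N$ vectors $\pm Q\chi(x)$. Let $\omega'$ be the average of $s$ independent draws from this distribution. By Hoeffding's inequality,
$$\Pr\big[\|\omega'-\omega\|_\infty>\lambda/4\big]\le2Ne^{-s\lambda^2/(32Q^2)}\le1/2 .$$
Hence the possible averages, of which there are at most $(2N)^s$, cover $\mathcal P_Q$ to distance $\lambda/4$ in $\ell_\infty$.

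Consider each average that has at least $K$ coordinates of magnitude greater than $3\lambda/4$. Record its signs on the first $K$ such coordinates in a vector $v\in\{0,\pm1\}^N$. Let $\mathcal V$ be the set of these vectors. Then $|\mathcal V|\le(2N)^s$, each $v\in\mathcal V$ has $\|v\|_2^2=K$, and
$$\text{every wide }\omega\text{ satisfies }\langle v,\omega\rangle>K\lambda/2\text{ for some }v\in\mathcal V.\tag{7}$$

**Constructing the measure.** Let $\varphi$ be the square root of the density of $\mathcal N(0,\mathrm{Id}/(4\sigma^2))$. If $\mathcal F$ is the unitary Fourier transform on $L^2(\mathbb R^N)$, then $|\mathcal F\varphi|^2$ is the density of $\mathcal N(0,\sigma^2\mathrm{Id})$. Set
$$E=\{\omega:|\langle v,\omega\rangle|\le K\lambda/4\ \text{ for all }v\in\mathcal V\}.$$
A Gaussian tail bound gives
$$\int_{E^c}\varphi^2\le2|\mathcal V|\,e^{-K\lambda^2\sigma^2/8}\le2e^{-12}<10^{-4}.$$

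Let $\varphi_E=\varphi\mathbf 1_E/\|\varphi\mathbf 1_E\|_2$, and let $\zeta$ have density $|\mathcal F\varphi_E|^2$. For unit vectors $g,g'\in L^2$, the total variation distance between $|g|^2$ and $|g'|^2$ is at most $(1-|\langle g,g'\rangle|^2)^{1/2}$. By Plancherel's theorem, $\zeta$ is therefore within $0.01$ of $\mathcal N(0,\sigma^2\mathrm{Id})$.

Finally,
$$\hat\zeta(\omega)=\int\varphi_E(\omega')\,\varphi_E(\omega'+\omega)\,d\omega',$$
which vanishes unless $\omega\in E-E$. By (7), no wide frequency lies in $E-E$. ∎

## Appendix E: Proof of Lemma 6

Let $L=\ln(4/\gamma)$, and let $c_2\in(0,1)$ be a sufficiently small absolute constant. If $c_2p/(\theta^2L)<10$, then the right side of the claimed inequality is at most $\lambda$ for small $c_1$, because $\lambda\gamma\le1$. We may therefore assume otherwise.

Let $N=2^\ell$ be the largest power of two that is at most $c_2/(\theta^2L)$. Then $pN\ge5$ and $N\le\gamma^{-2}\le2^n$. We take acceptance to mean the answer $\|\hat f\|_\infty\ge\theta-\gamma$.

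**Step 1: Encoding vectors as Boolean functions.** Apply Lemma 2 with $k=1$, $\delta=1/2$ and $\xi=\gamma/3$, and let $g$ be the real part of $P_1$. Then $|g|\le1$ on $\mathbb R$, and $|g(u)-u|\le\gamma/3$ for $|u|\le1/2$. The frequencies of $g$ are $\pi j/2$ with $|j|\le d=O(L)$.

For $y\in\mathbb R^N$, let $f_y:\mathbb F_2^\ell\times\mathbb F_2^{n-\ell}\to\{\pm1\}$ have independent values with
$$\mathbb E f_y(x,x')=g(\langle y,\chi(x)\rangle).$$
The acceptance probability of a $q$-query algorithm is a multilinear polynomial of degree at most $2q$ in the values of $f$ (Beals et al., 2001). Its average $F(y)$ over $f_y$ is obtained by substituting the means. Thus $F:\mathbb R^N\to[0,1]$ is a trigonometric polynomial with frequencies in
$$\mathcal P_Q\cap(\tfrac\pi2\mathbb Z)^N,\qquad Q=\pi d(q+\lambda)\ge\lambda .$$

**Step 2: Removing wide frequencies.** Apply Lemma 5 with $\sigma=c_2\gamma/\sqrt L$. Since $Q\ge\lambda$ and $\lambda\sigma\le1$,
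$$K=O\Big(\frac{(q+\lambda)^2L^5}{\lambda^4\gamma^2}\Big).\tag{8}$$
The function $\tilde F(u)=\mathbb E_{z\sim\zeta}F(u+z)$ takes values in $[0,1]$. Write $\tilde F(u)=\sum_\omega\tilde F_\omega e^{i\langle\omega,u\rangle}$. Every $\omega$ with $\tilde F_\omega\ne0$ has fewer than $K$ coordinates of magnitude greater than $\lambda$.

For $\beta\in[0,1]$, define
$$\nu_\beta=(1-\beta)\nu_0+\beta\nu_1,\qquad H(\beta)=\int\tilde F\,d\nu_\beta^{\otimes N}.$$

**Step 3: $H$ increases quickly near zero.** Draw $u\sim\nu_\beta^{\otimes N}$ and $z\sim\zeta$ independently, and let $f=f_{u+z}$. Replacing $\zeta$ by $\mathcal N(0,\sigma^2\mathrm{Id})$ changes the probability of any event by at most $0.01$. After this replacement, each of the following events fails with probability at most $0.01$, provided $c_2$ is small and $C_1$ is large.

- $\|z\|_\infty\le\gamma/3$. The failure probability is at most $2Ne^{-L/(18c_2^2)}$.
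- $|\langle u+z,\chi(x)\rangle|\le1/2$ for every $x$. Since $\nu_\beta$ is symmetric, each sum is centered and sub-Gaussian with variance proxy at most $2N\theta^2$. The failure probability is at most $2Ne^{-L/(16c_2)}$.
- Every Fourier coefficient of $f$ is within $\gamma/3$ of its mean given $u+z$. The failure probability is at most $2^{n+1}e^{-2^n\gamma^2/18}$.

On these events, $|\hat f(S,0)-u_S|\le\gamma$ for all $S$, and $|\hat f(S,S')|\le\gamma/3$ whenever $S'\ne0$. Thus $\|\hat f\|_\infty$ is within $\gamma$ of $\|u\|_\infty$, except with probability $0.04$.

At $\beta=0$ we have $\|u\|_\infty\le a$. At $\beta_*=5/(pN)\le1$ we have $\|u\|_\infty=\theta$, except with probability at most $e^{-5}<0.01$. Hence
$$H(0)\le\tfrac13+0.04,\qquad H(\beta_*)\ge\tfrac23-0.05.\tag{9}$$

**Step 4: $H$ is close to a polynomial of degree less than $K$.** Let $\varrho$ be the real signed measure on $[-2,2)$ with density
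$$\frac14\sum_{\omega\in\frac\pi2\mathbb Z,\ |\omega|\le\lambda}\big(\hat\nu_1(\omega)-\hat\nu_0(\omega)\big)e^{-i\omega u}.$$
The sum has at most $3\lambda$ terms, so $\|\varrho\|_1\le3\lambda\gamma^3/1000\le0.003/N$.

The signed measure $\Delta=\nu_1-\nu_0-\varrho$ satisfies $\hat\Delta(\omega)=0$ for every $\omega\in\frac\pi2\mathbb Z$ with $|\omega|\le\lambda$. By Step 2,
$$\tilde H(\beta):=\int\tilde F\,d(\nu_0+\beta\Delta)^{\otimes N}=\sum_\omega\tilde F_\omega\prod_S\big(\hat\nu_0(\omega_S)+\beta\hat\Delta(\omega_S)\big)$$
is a real polynomial of degree less than $K$. Since $\nu_0+\beta\Delta=\nu_\beta-\beta\varrho$, for $\beta\in[0,1]$ we have
$$|\tilde H(\beta)-H(\beta)|\le(1+\|\varrho\|_1)^N-1\le0.01 .$$

**Step 5: Comparing the two bounds.** Markov's inequality for derivatives of polynomials gives $|\tilde H'|\le2.02K^2$ on $[0,1]$. By (9),
$$0.2\le\tilde H(\beta_*)-\tilde H(0)\le\frac{10.1K^2}{pN}.$$
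Therefore $K=\Omega(\sqrt{pN})=\Omega\big(\sqrt p/(\theta\sqrt L)\big)$. Combining this with (8) yields
$$q+\lambda=\Omega\big(\lambda^2\gamma\,p^{1/4}\theta^{-1/2}L^{-11/4}\big),$$
which implies the claim. ∎

## Appendix F: Proof of Theorem 1

The upper bounds follow from Lemma 4 with $y=\hat f$ and $I=\mathbb F_2^n$. For the lower bounds, suppose that one of the two problems can be solved with $q$ queries.

**A preliminary bound.** For a Boolean function $g$ on $n-1$ bits with mean $\bar g$, set $f(0,x)=1$ and $f(1,x)=g(x)$. Two Fourier coefficients of $f$ equal $(1\pm\bar g)/2$, and all others have magnitude at most $1/2$. In particular, $\|\hat f\|_\infty=(1+|\bar g|)/2\ge\tau$.

An algorithm for Select distinguishes $\bar g\ge4\varepsilon$ from $\bar g\le-4\varepsilon$. An algorithm for Estimate distinguishes $\bar g=0$ from $\bar g\ge5\varepsilon$. Both counting problems require $\Omega(1/\varepsilon)$ queries (Nayak & Wu, 1999). Hence $q=\Omega(1/\varepsilon)$.

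**The two distributions.** Choose an integer $r=\Theta(\log(1/\varepsilon))$ with $r\ge2$ and $2/r!\le\varepsilon^3/1000$. Set
$$W=\tfrac52\varepsilon r^2,\qquad\theta=\tau+2W,\qquad a=\theta-5\varepsilon,\qquad\gamma=\varepsilon,\qquad\lambda=1/W,\qquad p=1/r .$$
For small $\varepsilon$ we have $\theta\le\min\{1,6\tau r^2\}$ and $1\le\lambda\le1/\gamma$.

Let $j$ be uniform in $\{0,\dots,r-1\}$, and put
$$X_0=\cos\frac{(2j+1)\pi}r,\qquad X_1=\cos\frac{2j\pi}r .$$
Let $\nu_i$ be the law of $\pm(\tau+W+WX_i)$, with an independent uniform sign. Then $\nu_1(\{\pm\theta\})\ge1/r$. Since $1-\cos(\pi/r)\ge2/r^2$, the measure $\nu_0$ is supported on $[-a,a]$.

The average of a trigonometric polynomial of degree less than $r$ over $r$ equally spaced angles equals its constant term. Thus $X_0$ and $X_1$ have the same moments of order less than $r$. Expanding $e^{i\omega WX_i}$ by Taylor's theorem gives $|\hat\nu_1(\omega)-\hat\nu_0(\omega)|\le2/r!$ for $|\omega|\le\lambda$. All hypotheses of Lemma 6 hold.

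**The reduction.** We must distinguish $\|\hat f\|_\infty\le\theta-4\varepsilon$ from $\|\hat f\|_\infty\ge\theta-\varepsilon$. An algorithm for Estimate does so directly, since $\tau\le\theta-4\varepsilon$.

Given an algorithm for Select, run it twice. Estimate the magnitudes of both returned coefficients to error $\varepsilon/2$, each with failure probability at most $0.01$. Accept if either estimate exceeds $\theta-3\varepsilon$. In the first case, this rejects with probability at least $0.98$, whether or not the promise holds. In the second case the promise holds, and it accepts with probability at least $8/9-0.02$. It uses $2q+O(1/\varepsilon)$ queries.

Since $\lambda\le1/\varepsilon=O(q)$, Lemma 6 gives
$$q=\Omega\Big(\frac1{\varepsilon r^4}\cdot\frac1{r^{1/4}}\cdot\frac1{r\sqrt\tau}\cdot\frac1{\log^3(1/\varepsilon)}\Big)=\Omega\Big(\frac1{\varepsilon\sqrt\tau\,\log^9(1/\varepsilon)}\Big).\qquad∎$$

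## Appendix G: Proof of Theorem 2

An algorithm for $\mathrm{Select}(\varepsilon,\varepsilon/2)$ solves $\mathrm{GL}_C(\varepsilon)$, which gives the upper bound. For the lower bound, set
$$\theta=2\varepsilon,\qquad a=\gamma=\frac\varepsilon{4C},\qquad r=\big\lceil\sqrt{\ln(1/\varepsilon)}\big\rceil,\qquad\lambda=\frac1\theta\Big(\frac{\gamma^3}{2000}\Big)^{1/r}.$$
For small $\varepsilon$ we have $1\le\lambda\le1/\gamma$.

Let $\ell_1,\dots,\ell_r$ be the Lagrange basis polynomials for the nodes $x_j=ja/r$, where $1\le j\le r$. The signed measure
$$\delta_\theta-\sum_{j=1}^r\ell_j(\theta)\,\delta_{x_j}$$
annihilates every polynomial of degree less than $r$. Since $\theta/a=8C$,
$$\sum_j|\ell_j(\theta)|\le\sum_j\frac{(8Cr)^{r-1}}{(j-1)!\,(r-j)!}=\frac{(16Cr)^{r-1}}{(r-1)!}\le(16eC)^r .$$

The positive and negative parts of this measure have equal mass. Normalize them to probability measures and attach independent uniform signs, obtaining $\nu_1$ and $\nu_0$ respectively. Then $\nu_0$ is supported on $[-a,a]$, and $\nu_1(\{\pm\theta\})\ge p:=(45C)^{-r}$. Their moments of order less than $r$ agree. By Taylor's theorem, for $|\omega|\le\lambda$,
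$$|\hat\nu_1(\omega)-\hat\nu_0(\omega)|\le2(\lambda\theta)^r=\gamma^3/1000 .$$

Lemma 6 now shows that distinguishing $\|\hat f\|_\infty\le\varepsilon/(2C)$ from $\|\hat f\|_\infty\ge\varepsilon$ requires at least
$$\frac{c_1\lambda^2\gamma\,p^{1/4}}{\sqrt\theta\,\ln^3(4/\gamma)}-\lambda\ \ge\ \varepsilon^{-3/2}\exp\big(-O_C(\sqrt{\log(1/\varepsilon)})\big)$$
queries.

A $q$-query algorithm for $\mathrm{GL}_C(\varepsilon)$ gives such a distinguisher with $2q+O(C/\varepsilon)$ queries. Run it twice, estimate the magnitudes of the returned coefficients to error $\varepsilon/(5C)$, and accept if either estimate exceeds $3\varepsilon/(4C)$. The additive term is of lower order, so the theorem follows. ∎
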